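# Limits of Nonlinear Improvement Over Partially Linear Tracking in White Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much any causal tracker can improve on the partially linear minimum mean squared error (PLMMSE) filter in the white acceleration model. The accelerations are i.i.d. with a known law. The position noise has known variance and is uncorrelated, but not necessarily independent, over time. If this noise is only known to have zero mean given the trajectory and the accelerometer readings, then no tracker has a worst-case steady-state position error below $\kappa=0.9825\ldots$ times that of the PLMMSE filter. Without an accelerometer, the same bound holds for noise independent of the target, provided that the acceleration law is infinitely divisible. In that setting $\kappa$ is the best possible constant. For noise independent of the target and Bernoulli–Gaussian maneuvers, we also find the exact minimax error in the limit of rare maneuvers, at every fixed ratio $\rho$ of Gaussian accelerometer noise to maneuver amplitude. When $\rho\le1$ and the acceleration variance is at most the position noise variance, this limit is of order $\rho^{3/4}$ times the PLMMSE error.

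## I. Introduction

A tracker that minimizes the mean squared error (MSE) needs the distributions of both the target's motion and the sensor noise. Often the first is modeled in detail while little is known about the second. The PLMMSE filter of Michaeli, Sigalov and Eldar [1] suits this situation. It processes acceleration readings nonlinearly and position readings linearly, so its error depends on the position noise only through second moments. In the experiments of [1], it overtakes the interacting multiple model filter [2] when the noise distribution is misspecified.

It is natural to ask whether a fully nonlinear tracker could offer a better guarantee. The minimax theorem of [1], which builds on [3], does not answer this. That theorem fixes the distribution of the measurements and lets the signal distribution vary, so its least favorable signal need not obey the maneuver model. Classical minimax results for the Kalman filter [4], [5] likewise allow the process noise to be Gaussian. When maneuvers are known to be sparse, one expects large gains from detecting them. For jump processes in noise of known law, for example, error bounds that are linear in the jump rate are available [6].

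We keep the maneuver law fixed and vary only the position noise. We construct an exactly white noise out of false maneuvers, each of which imitates a true one until a random time. Under this noise, no tracker improves on the PLMMSE error by more than $1.75\%$, or $0.08$ dB, even if it knows the noise distribution. The bound holds at every signal-to-noise ratio. In general the noise has zero conditional mean but depends on the target. Without an accelerometer, and for infinitely divisible accelerations, it can be made independent of the target, and the constant is then sharp. We also show that an accelerometer removes this barrier when the noise is independent of the target, and we compute by exactly how much in the limit of rare Bernoulli–Gaussian maneuvers.

The closest earlier results known to us concern static estimation. Akyol, Viswanatha and Rose [7] characterize the noise laws that make the optimal estimator of a given source linear, and [8] applies this matching to jamming. Our treatment of infinitely divisible laws uses their idea. Imitation of the signal by the noise is also familiar from arbitrarily varying channels [9]. The difficulty in tracking is that a copy of the signal is far from white. We overcome it with a formula modeled on the Adamjan–Arov–Krein solution of Nehari's problem [10], which we verify directly. The constant $\kappa$ plays a role similar to that of the Ibragimov–Hasminskii constant [11], for which the noise law is fixed and the signal is unknown.

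Section II sets up the problem. Section III gives the lower bound and evaluates it. Section IV determines the minimax error for rare maneuvers. Proofs appear in the appendices.

## II. Tracking With Partial Knowledge of the Noise

We write $x_+=\max(x,0)$, denote convolution by $*$, and let $\operatorname{mmse}(W|Z)=\mathbb E[(W-\mathbb E[W|Z])^2]$. Deterministic sequences vanish at negative indices. The second difference is $\Delta^2x_n=x_n-2x_{n-1}+x_{n-2}$.

Let $(W_k,Z_k)$, $k\ge1$, be i.i.d. pairs of accelerations and accelerometer readings, where $W_k$ has zero mean and finite variance. A constant $Z_k$ represents the absence of an accelerometer. Up to a shift of indices, the position and its measurement in [1, Sec. VI-A] are

$$P_n=\sum_{k=1}^n h_{n-k}W_k,\qquad Y_n=P_n+U_n,\qquad h_t=t+1\quad(t\ge0).$$

We call $U$ *white* if $\mathbb E[U_n]=0$ and $\mathbb E[U_nU_m]=\sigma^2\delta_{nm}$, with $\sigma>0$ given. We consider two classes of white noise:

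- $\mathcal U_0$, in which $U_n$ has zero mean given all the pairs $(W_k,Z_k)$;
- $\mathcal U_{\rm ind}\subset\mathcal U_0$, in which the process $U$ is independent of all these pairs.

A *tracker* is any sequence of measurable functions $\hat P_n$ of $(Y_k,Z_k)_{k\le n}$. The minimax error over a class $\mathcal U$ is

$$R(\mathcal U)=\inf_{\hat P}\ \sup_{U\in\mathcal U}\ \limsup_{n\to\infty}\mathbb E[(\hat P_n-P_n)^2].$$

Let $q=\operatorname{mmse}(W|Z)>0$ and $\lambda=q/\sigma^2$. The PLMMSE filter subtracts $\mathbb E[P_n|Z_1,\dots,Z_n]$ from $Y_n$, runs a Kalman filter with process noise variance $q$, and adds the subtracted term back [1]. Its error is the same throughout $\mathcal U_0$. Since the system is controllable and observable, this error converges to the steady-state Kalman value [12], which we denote by $R_{\rm PL}(q)$.

To compute it, define $u>0$, $v\in(0,\pi/2)$ and $\omega=u+iv$ by

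$$2\sinh u\tanh u=\sqrt\lambda,\qquad \sin v=\tanh u.$$

Then

$$\cosh\omega=1+\tfrac i2\sqrt\lambda,\qquad \sinh\omega=\tanh u+i\sinh u.\tag{1}$$

The twice-differenced input of the Kalman filter has spectrum

$$q+\sigma^2|1-z|^4=\sigma^2e^{2u}\,|1-e^{-\omega}z|^2\,|1-e^{-\bar\omega}z|^2,\qquad |z|=1.$$

The innovation variance is thus $\sigma^2e^{2u}$, and

$$R_{\rm PL}(q)=\sigma^2(1-e^{-2u})=\sigma^2\frac{2\tanh u}{1+\tanh u}.\tag{2}$$

## III. A Lower Bound for All Trackers

Suppose that the Kalman filter is replaced by a linear filter $g$, whose response to a unit maneuver is $r=h*g$. The steady-state error is then $\sigma^2\sum_s g_s^2+q\sum_t(h_t-r_t)^2$. Our bound is obtained by charging the filter for lagging behind a maneuver, but not for overshooting it:

$$J_\infty(q)=\inf_g\Big\{\sigma^2\sum_{s\ge0}g_s^2+q\sum_{t\ge0}(h_t-r_t)_+^2\Big\}.\tag{3}$$

The infimum is over finitely supported nonnegative sequences. The subscript is explained in Section IV.

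**Theorem 1.** *There is an integer $T$, depending only on $\lambda$, with the following properties.*

*(a) For every law of $(W,Z)$, there is a stationary $U\in\mathcal U_0$ under which every tracker has MSE at least $J_\infty(q)$ at every time $n>T$.*

*(b) Suppose that there is no accelerometer and that $W=W'+W''$, with independent zero-mean summands. Assume that $W'$ is infinitely divisible and that $\mathbb P(W''\ne0)\le p$, where $0\le p\le1$. Then there is a stationary $U\in\mathcal U_{\rm ind}$ under which every tracker has MSE at least $J_\infty(q)/(1+p)$ at every time $n>T$.*

*Proof:* See Appendix B.

Forgiving the overshoot changes the optimal value very little.

**Theorem 2.** *Let $x_*=2.3650\ldots$ be the root of $\tan x+\tanh x=0$ in $(\pi/2,\pi)$, and let $\kappa=\tanh x_*=0.9825\ldots$ Then, for all $q,\sigma>0$,*

$$J_\infty(q)\ge\kappa R_{\rm PL}(q).$$

*Moreover, $J_\infty(q)/R_{\rm PL}(q)\to\kappa$ as $\lambda\to0$.*

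*Proof:* See Appendix C.

Consequently, for every maneuver law and every accelerometer,

$$\kappa R_{\rm PL}\le R(\mathcal U_0)\le R_{\rm PL}.\tag{4}$$

We next examine three cases of Theorem 1(b). In all of them the PLMMSE filter is the Kalman filter.

*a) Infinitely divisible accelerations:* Here $p=0$, so $R(\mathcal U_{\rm ind})\ge\kappa R_{\rm PL}$. This covers Laplace laws, finite-variance Student laws, and compound Poisson laws however sparse.

*b) Gaussian mixtures:* In [1], $W$ is Gaussian with variance $\sigma_1^2$ with probability $p$, and with variance $\sigma_2^2<\sigma_1^2$ otherwise. Taking $W'\sim\mathcal N(0,\sigma_2^2)$ gives $R(\mathcal U_{\rm ind})\ge\kappa R_{\rm PL}/(1+p)$. At the value $p=0.05$ used there, the possible gain from position data alone is below $6.5\%$.

*c) Arbitrary accelerations:* Taking $W'=0$ and $p=1$ gives $R(\mathcal U_{\rm ind})\ge\kappa R_{\rm PL}/2$.

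As a numerical example, let $q=\sigma^2=1$. The minimizer in (3) is $g=(13,5,1)/17$ and $J_\infty=13/17\approx0.7647$, whereas $R_{\rm PL}\approx0.7691$. In the noise of Theorem 1(b), false maneuvers of ages $0$, $1$ and $2$ are respectively $4/13$, $3/31$ and $1/50$ times as frequent as true ones. None survives to age $3$.

## IV. Application to Rare Maneuvers

We now consider Bernoulli–Gaussian accelerations observed in Gaussian noise:

$$W=\sigma_1BA,\qquad Z=W+\rho\sigma_1G,\qquad p\sigma_1^2=\sigma_W^2.\tag{5}$$

Here $A,G\sim\mathcal N(0,1)$ and $B\sim\text{Bernoulli}(p)$ are independent. The value $\rho=\infty$ means that there is no accelerometer.

Noise in $\mathcal U_{\rm ind}$ can imitate a maneuver, but it cannot produce the matching accelerometer reading. To quantify this, let $\Lambda_b(x)=e^{bx-b^2/2}$ and define, for $N,c\ge0$,

$$\Phi_b(N)=\mathbb E\Big[\frac{N\Lambda_b(G)}{N+\Lambda_b(G)}\Big],\qquad \psi_\rho(c)=\mathbb E\Big[A^2\sup_{N\ge0}\{\Phi_{A/\rho}(N)-Nc^2\}\Big].$$

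With $r=h*g$ and $c_t=r_t/h_t$, set

$$F(g)=\sigma^2\sum_{s\ge0} g_s^2+q\sum_{t\ge0} h_t^2\psi_\rho(c_t),\qquad J_\rho(q)=\inf_gF(g),\tag{6}$$

where $g$ is again finitely supported and nonnegative. Since $\Phi_0(N)=N/(1+N)$, we have $\psi_\infty(c)=(1-c)_+^2$, in agreement with (3).

**Theorem 3.** *In model (5), fix $\sigma$, $\sigma_W$ and $\rho\in(0,\infty]$, and let $p\to0$. Then*

$$R(\mathcal U_{\rm ind})\to J_\rho(\sigma_W^2),$$

*while the PLMMSE error tends to $R_{\rm PL}(\sigma_W^2)$. For $\rho=\infty$, the same holds if $W$ is the sum of a Poisson$(p)$ number of independent $\mathcal N(0,\sigma_1^2)$ jumps.*

*Proof:* See Appendix D.

The trackers that approach this limit run a finite linear filter. They correct its output only when the recent positions look like a line with a single kink, in which case they weight the kink according to the accelerometer reading at that time.

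Taking $\rho=\infty$, then $p\to0$, and then $\lambda\to0$ shows that $\kappa$ cannot be replaced by a larger constant in cases a) and b) above. With an accelerometer, the situation is very different.

**Theorem 4.** *There are universal constants $C_1,C_2>0$ such that, for $0<\rho\le1$ and $0<q\le\sigma^2$,*

$$C_1\rho^{3/4}\le\frac{J_\rho(q)}{R_{\rm PL}(q)}\le C_2\rho^{3/4}.$$

*Proof:* See Appendix E.

Over $\mathcal U_{\rm ind}$, the PLMMSE error can therefore exceed the minimax error by an arbitrarily large factor. This gain needs both the accelerometer and the independence of the noise. If the accelerometer is removed, or if independence is weakened to a zero conditional mean, then Theorems 1 and 2 limit the gain to $1.75\%$ as $p\to0$.

## V. Conclusions

Against white position noise with zero conditional mean, the PLMMSE tracker is within $1.75\%$ of minimax even when the maneuver law is completely known. Against white noise independent of the target, we found the exact minimax error for rare Bernoulli–Gaussian maneuvers. It shows that $1.75\%$ is the sharp limit without an accelerometer, and that checking the two sensors against each other can give an unbounded gain.

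Our least favorable noises are dependent over time, so the lower bounds do not apply when the noise is known to be i.i.d. We have also not determined whether $\kappa$ is sharp in (4), where the noise may depend on the target.

## Appendix A: Two Lemmas

We first record some properties of $\psi_\rho$. Write $\Lambda=\Lambda_b(G)$. The derivative $\Phi_b'(N)=\mathbb E[\Lambda^2/(\Lambda+N)^2]$ decreases strictly from $1$ to $0$, and it is at most $1/(4N)$. Hence, for $c>0$, the function $\Phi_b(N)-Nc^2$ has a unique maximizer $N_b(c)\le1/(4c^2)$. This maximizer is continuous in $(b,c)$, even in $b$, nonincreasing in $c$, and positive exactly when $c<1$. With $f=\Lambda/(\Lambda+N_b(c))$, direct substitution gives

$$\mathbb E[f^2]=\min(1,c^2),\qquad \max_{N\ge0}\{\Phi_b(N)-Nc^2\}=\mathbb E[\Lambda(1-f)^2].\tag{7}$$

The envelope theorem and dominated convergence give $\psi_\rho'(c)=-2c\,\mathbb E[A^2N_{A/\rho}(c)]$ for $c>0$. The function $\psi_\rho$ is lower semicontinuous, nonincreasing, and positive exactly on $[0,1)$, with $\psi_\rho(0)=1$. By Jensen's inequality, $\Phi_b\le\Phi_0$, so $\psi_\rho(c)\le(1-c)_+^2$.

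Let $F_L$ be the objective (6) with both sums stopped at $L$. It is lower semicontinuous and coercive, so it attains a minimum $J^L$ on $[0,\infty)^{L+1}$. Fix a minimizer $g$ and extend it by zeros. Define $N_t(a)=N_{a/\rho}(c_t)$ for $t\le L$ and $N_t(a)=0$ for $t>L$. Let $\bar N_t=\mathbb E[A^2N_t(A)]$.

**Lemma 1.** *The sequence $c_t$ is positive and nondecreasing, and $c_0<1$. If $T$ is the last index $t\le L$ with $c_t<1$, then $g_0>\dots>g_T>0$ and $g_s=0$ for $s>T$. Furthermore,*

$$\sigma^2g_s=q\sum_th_{t-s}r_t\bar N_t\qquad(s\ge0),\tag{8}$$

$$J^L=q\sum_{t=0}^Th_t^2\,\mathbb E\big[A^2\Phi_{A/\rho}(N_t(A))\big].\tag{9}$$

*As $L\to\infty$, both $J^L$ and $F(g/\min(1,c_L))$ tend to $J_\rho(q)$.*

*Proof:* Suppose that $g_0=0$. Raising it to a small $\epsilon$ costs $\sigma^2\epsilon^2$, saves at least $q(2\epsilon-\epsilon^2)$ in the term $t=0$, and increases no other term. Thus $g_0>0$, and

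$$c_t=\sum_sg_s\Big(1-\frac{s}{t+1}\Big)_+$$

is positive and nondecreasing.

For $s\le L$, optimality gives (8) with "$\ge$", and with equality when $g_s>0$. The right side is nonnegative, so equality also holds when $g_s=0$. For $s>L$ both sides vanish. Since $g\ne0$, (8) forces $c_0<1$. Subtracting consecutive equations gives $\sigma^2(g_s-g_{s+1})=q\sum_{t\ge s}r_t\bar N_t$, which proves the claims about $g$.

Multiplying (8) by $g_s$ and summing gives $\sigma^2\sum_s g_s^2=q\sum_t h_t^2c_t^2\bar N_t$. Substituting this into $F_L$ yields (9).

Finally, truncating any competitor in (6) shows that $J^L\le J_\rho$, and the competitor $(1,0,0,\dots)$ shows that $J_\rho\le\sigma^2$. Hence $qh_L^2\psi_\rho(c_L)\le\sigma^2$, so $\bar c=\min(1,c_L)\to1$. The filter $g/\bar c$ has response at least $h_t$ for all $t\ge L$. Therefore $J_\rho\le F(g/\bar c)\le J^L/\bar c^2$. ∎

The next lemma produces the noise. The variable $D_{k,t}$ is the false acceleration attributed to time $k$ that is still present $t$ steps later.

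**Lemma 2.** *Take $g$ and $T$ from Lemma 1. Let $D_0,\dots,D_T$ be zero-mean variables, jointly distributed with $(W,Z)$, such that*

$$\mathbb E[D_tD_{t'}]=q\bar N_{\max(t,t')}.\tag{10}$$

*Put $S_t=W+D_t$. There is a stationary white noise $U$ under which every tracker satisfies*

$$\mathbb E[(\hat P_n-P_n)^2]\ge\sum_{t=0}^Th_t^2\operatorname{mmse}(W|Z,S_0,\dots,S_t),\qquad n>T.\tag{11}$$

*If $\mathbb E[D_t|W,Z]=0$ for all $t$, then $U\in\mathcal U_0$. If $D$ is independent of $(W,Z)$, then $U\in\mathcal U_{\rm ind}$.*

*Proof:* Take i.i.d. copies $(W_k,Z_k,D_{k,0},\dots,D_{k,T})$, $k\in\mathbb Z$. The copies with $k\le0$ enter only the noise. Set $D_{k,t}=0$ for $t>T$ and $S_{k,t}=W_k+D_{k,t}$.

The filter $g$ has a causal stable inverse. Indeed,

$$(1-z)\sum_sg_sz^s=g_0-\sum_{s=1}^{T+1}(g_{s-1}-g_s)z^s,$$

where the subtracted coefficients are positive and sum to $g_0$. The right side therefore vanishes in the closed unit disk only at $z=1$, where $\sum_s g_sz^s>0$. We define $U$ as the stationary solution of

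$$(g*U)_n=Q_n,\qquad Q_n=\sum_{t=0}^Tr_tD_{n-t,t}.$$

For $j\ge0$, we obtain from (10) and (8) that

$$\begin{aligned}\mathbb E[Q_nQ_{n+j}]&=q\sum_tr_tr_{t+j}\bar N_{t+j}\\&=\sum_sg_s\,q\sum_th_{t-s}r_{t+j}\bar N_{t+j}=\sigma^2\sum_sg_sg_{s+j}.\end{aligned}$$

Thus $U$ is white with variance $\sigma^2$. Since $U$ is linear in the $D_{k,t}$, the claims about the two classes follow.

Let $\mathcal G_n$ be the $\sigma$-field generated by all copies with $k\le0$, together with $Z_k$ and $S_{k,t}$ for $1\le k\le n$ and $t\le n-k$. Let $U_n^0=\sum_{k\le n}h_{n-k}D_{k,n-k}$. Then

$$P_n+U_n^0=\sum_{k=1}^nh_{n-k}S_{k,n-k}+\sum_{k\le0}h_{n-k}D_{k,n-k}$$

is $\mathcal G_n$-measurable. So is the finite sum

$$Q_n-(g*U^0)_n=\sum_{k\le n}\sum_{s=0}^{n-k}g_sh_{n-k-s}\,(S_{k,n-k}-S_{k,n-k-s}).$$

Applying the causal inverse of $g$ shows that $U_n-U_n^0$ is $\mathcal G_n$-measurable. Hence $Y_n$ is $\mathcal G_n$-measurable, and so is $\hat P_n$. The $W_k$ are independent given $\mathcal G_n$, so the MSE of $\mathbb E[P_n|\mathcal G_n]$ is at least the right side of (11). ∎

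## Appendix B: Proof of Theorem 1

Apply Lemma 1 with $\rho=\infty$ and put $e_t=h_t-r_t$. For $t\le T$ we have $N_t=1/c_t-1$ and $r_tN_t=e_t$. Equations (8) and (9) become

$$g_s=\lambda\sum_{t=0}^Th_{t-s}e_t,\qquad J^L=q\sum_{t=0}^Th_t^2\frac{N_t}{1+N_t}=\sigma^2g_0.\tag{12}$$

We claim that $T<L$ for large $L$. Suppose instead that $T=L$. Then $e$ is positive and concave on $\{0,\dots,L\}$, so $1>g_0\ge\lambda\sum_{t\le L} e_t\ge\lambda e_0L/2$. Along such values of $L$ we would have $e_0\to0$ and $g_0=1-e_0\to1$. But (12) gives $g_0-2g_1\le\lambda e_0$, so $c_1=g_0+g_1/2\ge5/4-o(1)$. This contradicts $c_1<1$.

Fix $L$ with $T<L$. Then $c_t\ge1$ for all $t>T$, so $J_\infty\le F(g)=J^L\le J_\infty$. It remains to construct the $D_t$ of Lemma 2.

*Part (a).* Let $\xi$ be independent of $(W,Z)$, with $\mathbb P(\xi\le t)=1/(1+N_t)$ for integers $t\ge0$. Set

$$D_t=(W-\mathbb E[W|Z])\big((1+N_t)\mathbf 1_{\{\xi\le t\}}-1\big).$$

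Then $\mathbb E[D_t|W,Z]=0$ and (10) holds. On the event $\xi>t$, all of $S_0,\dots,S_t$ equal $\mathbb E[W|Z]$. The mmse in (11) is therefore at least $q\,\mathbb P(\xi>t)=qN_t/(1+N_t)$. Now use (12).

*Part (b).* Let $q'$ and $q''$ be the variances of $W'$ and $W''$. We take $D_t=D'_t+D''_t$, using independent constructions for the two summands, and reveal the two parts of $S_t$ separately. This can only lower the mmse, which then splits into a sum.

Write $W'=X(1)$ for a centered Lévy process $X$, and set $D'_t=X(1+N_t)-X(1)$. These variables are independent of $W'$ and satisfy (10) with $q'$. Since the increments of $X$ are exchangeable, the conditional mean of $X(1)$ given $\{X(x):x\ge1+N_t\}$ is $X(1+N_t)/(1+N_t)$. Its error is $q'N_t/(1+N_t)$.

If $p>0$, write $W''=BA_0$, where $B$ is Bernoulli$(p)$ and $A_0$ is independent of $B$ with zero mean. Take an independent Poisson process of rate $p$ on $[0,\infty)$, with i.i.d. marks distributed as $A_0$. Let $D''_t$ be the sum of the marks in $[0,N_t]$. Then (10) holds with $q''$.

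Fix $t\le T$ and let $N=N_t$. Reveal the marked points beyond $N$. Also reveal a randomly ordered list of the $M$ marks in $[0,N]$, with $A_0$ included if $B=1$. These data determine $W''+D''_s$ for all $s\le t$. Since $M$ is Poisson$(pN)$, Bayes' rule shows that each entry of a list of length $m$ is the true one with probability $1/(m+(1-p)N)$. The marks are independent and centered, so with $x=M+(1-p)N$ the resulting mmse is

$$q''\,\mathbb E\Big[\frac{x}{1+x}\Big]\ge q''\frac{(\mathbb Ex)^2}{\mathbb E[x(1+x)]}=\frac{q''N}{1+p+N}\ge\frac{q''N}{(1+p)(1+N)}.$$

The first inequality is Cauchy–Schwarz. Adding the two errors and using (11) and (12) completes the proof. ∎

## Appendix C: Proof of Theorem 2

Keep $g$, $e$ and $T$ from Appendix B. Let $m=T+1$ and

$$\zeta_j=e_{j-1}+ig_j/\sqrt\lambda.$$

For $1\le j\le m$, we have $\Delta^2e_j=-g_j$ and, by (12), $\Delta^2g_{j+1}=\lambda e_{j-1}$. By (1), these equations combine to

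$$\zeta_{j+1}+\zeta_{j-1}=2\zeta_j\cosh\omega.\tag{13}$$

Since $g_m=g_{m+1}=0$ and $e_T>0\ge e_{T+1}$, we can write $\zeta_m=\theta\mu$ and $\zeta_{m+1}=-(1-\theta)\mu$, with $\mu>0$ and $0<\theta\le1$. Let $\langle f_j\rangle=(1-\theta)f_m+\theta f_{m+1}$.

For any solution $f$ of (13), the quantity $\zeta_jf_{j+1}-\zeta_{j+1}f_j$ is constant on $0\le j\le m$. Hence $\mu\langle f_j\rangle=\zeta_0f_1-\zeta_1f_0$. Take $f_j=\sinh j\omega$ and $f_j=\cosh j\omega$. Using (1), $\zeta_0=ig_0/\sqrt\lambda$ and $e_0=1-g_0$, we find

$$\begin{aligned}\mu\langle\sinh ju\cos jv\rangle&=-g_0/(2\tanh u),\\ \mu\langle\cosh ju\sin jv\rangle&=g_0/(2\sinh u),\\ \mu\langle\cosh ju\cos jv\rangle&=-(2-g_0)/2.\end{aligned}\tag{14}$$

Let $\tau>0$ be the ratio of the first line to the third. Solving for $g_0$ and using (2) and (12) gives

$$\frac{J_\infty}{R_{\rm PL}}=\frac{\tau(1+\tanh u)}{1+\tau\tanh u}.$$

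The right side increases with $\tau$ and is at least $\kappa$ at $\tau=\kappa$. It therefore suffices to show that $\tau\ge\kappa$, and that $\tau\to\kappa$ as $u\to0$.

*The inequality.* Suppose that $\tau<\kappa$. Let $w_m$ and $w_{m+1}$ be the two terms of $\langle\cosh ju\cos jv\rangle$, each divided by their sum. Then $w_m+w_{m+1}=1$ and $\tau=\sum_j w_j\tanh ju$.

Since $v<\pi/2$, the number $\langle e^{ijv}\cosh ju\rangle$ has an argument $\varphi\in[mv,(m+1)v]$. By (14), it lies in the open second quadrant and $-\tan\varphi=\tau/\cosh u<\kappa$. Hence $\varphi>x_*$ and $\cos((m+1)v)<0$, so $w_{m+1}>0$.

We have $v=\int_0^u\operatorname{sech}y\,dy<u$, so $\tanh((m+1)u)>\kappa$. The assumption $\tau<\kappa$ thus forces $w_m>0$ and $mu<x_*$. In particular, $\cos mv<0$, so $m\ge2$. It follows that $u^2<3/2$, and that $mv$ and $(m+1)v$ both lie in $(\pi/2,\tfrac32x_*)$. On this interval,

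$$-\tan y\ge\kappa-(1+\kappa^2)(y-x_*).$$

For $y\le\pi$ this is the tangent line bound for a convex function. For $y\ge\pi$ the left side exceeds $-1/2$ and the right side is below $-1/2$. Since $\sum_j w_j(-\tan jv)=\tau/\cosh u<\kappa$, the mean $\bar\jmath=\sum_j jw_j$ satisfies $\bar\jmath v>x_*$.

For $0\le y\le u$ we have $\operatorname{sech}y\le1-y^2/(2+u^2)$. Integrating gives

$$\frac uv\ge1+\frac{u^2}{6+2u^2}\ge1+\frac{u^2}{9}.$$

Hoeffding's lemma [13] states that $\mathbb Ee^{a(X-\mathbb EX)}\le e^{a^2/8}$ when $X$ lies in an interval of unit length. Since $4x_*>9$, it yields

$$\sum_j w_je^{-2ju}\le e^{-2\bar\jmath u+u^2/2}\le e^{-2x_*}.$$

Finally, $\tanh ju$ is a convex decreasing function of $e^{-2ju}$. Jensen's inequality gives $\tau\ge\tanh x_*=\kappa$, a contradiction.

*The limit.* As $u\to0$, we have $v/u\to1$. Solving (13) backward gives, for $0\le l\le m$,

$$\zeta_{m-l}=\mu\,\frac{(1-\theta)\sinh l\omega+\theta\sinh((l+1)\omega)}{\sinh\omega}.$$

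For $l=\lfloor\pi/u\rfloor$, the real part of the right side, multiplied by $u/\mu$, tends to $-\tfrac12\sinh\pi$. Since $\operatorname{Re}\zeta_j\ge0$ for $0\le j\le m$, we must have $mu<\pi$ for small $u$.

Let $y\in[0,\pi]$ be a limit point of $mu$. The first two lines of (14) give $\sinh y\cos y+\cosh y\sin y=0$, and the third gives $\cos y\le0$. Hence $y=x_*$, and $\tau\to\tanh x_*$. ∎

## Appendix D: Proof of Theorem 3

In this appendix $q$ denotes $\sigma_W^2$.

*The PLMMSE error.* There is nothing to prove for $\rho=\infty$. For finite $\rho$, let $m_p(z)=\mathbb E[BA\,|\,Z=\sigma_1z]$. Then $|m_p(z)|\le|z|$ and $m_p(z)\to0$ pointwise. By dominated convergence,

$$\mathbb E\big[(\mathbb E[W|Z])^2\big]=q\,\mathbb E[A\,m_p(A+\rho G)]\to0.$$

Thus $\operatorname{mmse}(W|Z)\to q$, and the claim follows from (2).

*Lower bound.* Fix $L$ in Lemma 1. Take an independent Poisson process of rate $p$ on $[0,\infty)$ with standard normal marks. Call a point $x$ with mark $a$ *live* at age $t$ if $x\le N_t(a)$. Let $D_t$ be $\sigma_1$ times the sum of the live marks. Since $N_t(a)$ is even in $a$ and nonincreasing in $t$, these variables are centered and satisfy (10).

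Fix $t\le T$. Reveal $Z$, the points that are not live, and the unlabeled set consisting of the live marks and, if $B=1$, the true amplitude $A$. These data determine $S_0,\dots,S_t$.

Consider the event that the set is a singleton $\{a\}$. Let $z=Z/\sigma_1$ and $\nu=\mathbb E[N_t(A)]<\infty$. Relative to the law of $(A,\rho G)$, the densities of $(a,z)$ on the events "the entry is true" and "the entry is false" are respectively

$$pe^{-p\nu}\Lambda_{a/\rho}(z/\rho)\qquad\text{and}\qquad pe^{-p\nu}(1-p)N_t(a).$$

For $\rho=\infty$, omit $z$ and set $\Lambda=1$. Integrating the posterior variance over the singleton event gives

$$\operatorname{mmse}(W|Z,S_0,\dots,S_t)\ge qe^{-p\nu}\,\mathbb E\big[A^2\Phi_{A/\rho}((1-p)N_t(A))\big].$$

By (9) and (11), $\liminf_{p\to0}R(\mathcal U_{\rm ind})\ge J^L$. Now let $L\to\infty$. In the compound Poisson case, the lower bound is Theorem 1(b) with $W''=0$.

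*Choice of a linear filter.* Fix $\eta>0$. Lemma 1 provides a finite filter with $F<J_\rho+\eta$ whose response $r_t$ is positive, and for which $r_t-h_t$ is eventually affine and nonnegative. Multiply $r_t-h_t$ by $\chi(t/M)$, where $\chi\ge0$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. For large $M$, this adds $O(M)$ taps of size $O(1/M)$ to $g=\Delta^2r$. It leaves the second sum in (6) unchanged.

We thus obtain a real filter $g$ and an integer $L$ such that $F(g)\le J_\rho+2\eta$, all $r_t$ are positive, and $e_t=h_t-r_t$ vanishes for $t>L$. Since $g$ is the unit impulse minus $\Delta^2e$, it reproduces affine sequences.

*The tracker.* Fix $K\ge L$ and $\epsilon\in(0,1)$, and let $C_k=\Delta^2Y_k=W_k+\Delta^2U_k$. At a time $n>K+2$, define the disjoint events

$$E_t=\Big\{\sum_{0\le s\le K,\ s\ne t}C_{n-s}^2<\epsilon^2C_{n-t}^2\Big\},\qquad0\le t\le L,$$

and the continuous functions

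$$f_t(a,z)=\frac{\Lambda_{a/\rho}(z/\rho)}{\Lambda_{a/\rho}(z/\rho)+N_{a/\rho}(c_t)}.$$

With $f_t$ evaluated at $(C_{n-t},Z_{n-t})/\sigma_1$, the tracker is

$$\hat P_n=(g*Y)_n+\sum_{t=0}^L\mathbf 1_{E_t}(h_tf_t-r_t)C_{n-t}.$$

Let $I=(g*U)_n$. The tracking error is

$$\mathcal E=I-\sum_{t=0}^Le_tW_{n-t}+\sum_{t=0}^L\mathbf 1_{E_t}(h_tf_t-r_t)C_{n-t}.$$

Since $0\le f_t\le1$, it satisfies

$$\mathcal E^2\le\text{const}\cdot\Big(\sum_{s=0}^{K+2}U_{n-s}^2+\sum_{s=0}^KW_{n-s}^2\Big),\tag{15}$$

with a constant that does not depend on $p$, $n$ or $U$. We condition on the maneuver times within $\{n-K,\dots,n\}$, which does not change the law of $U$.

*No maneuvers.* Let $\Theta=\sum_t\mathbf 1_{E_t}(I-r_tC_{n-t})$. The variable $\mathcal E-\Theta$ equals $h_tf_tC_{n-t}$ on $E_t$, and equals $I$ outside these events. The accelerometer readings are now pure noise, independent of $U$. By (7), $\mathbb E[h_t^2f_t^2|U]\le r_t^2$, so $\mathbb E[(\mathcal E-\Theta)^2|U]\le(I-\Theta)^2$. In root mean square norm,

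$$\|\mathcal E\|\le\|I\|+2\|\Theta\|,\qquad\|I\|^2=\sigma^2\sum_s g_s^2.$$

To bound $\Theta$, let $\gamma$ be the filter that fits a line to the last $K+3$ samples by least squares and returns its current value. It reproduces affine sequences, and $\sum_s\gamma_s^2\le4/(K+3)$. On these samples, $U_j$ is an affine function of $j$ plus $\sum_{s=0}^Kh_{j-n+s}C_{n-s}$. Therefore

$$I-r_tC_{n-t}=(\gamma*U)_n-(\gamma*h)_tC_{n-t}+\sum_{s\le K,\ s\ne t}\big(r_s-(\gamma*h)_s\big)C_{n-s}.$$

Cauchy–Schwarz and the definition of $E_t$ give

$$|\Theta|\le|(\gamma*U)_n|+\Big(\frac{2(L+1)^{3/2}}{\sqrt{K+3}}+a_K\epsilon\Big)\max_{t\le L}|C_{n-t}|,$$

where $a_K$ depends only on $K$ and $g$. By whiteness, $\mathbb E[(\gamma*U)_n^2]\le4\sigma^2/(K+3)$ and $\mathbb E[\max_{t\le L} C_{n-t}^2]\le6(L+1)\sigma^2$. Choosing $K$ large and then $\epsilon$ small makes $\|\Theta\|\le\eta$ for every white $U$.

*One maneuver.* Suppose that it has age $s\le K$ and amplitude $\sigma_1A$. Along any sequence of choices of $(p,U,n)$ with $p\to0$, the noise samples in the window, divided by $\sigma_1$, tend to zero in mean square. Thus $C_{n-s}/\sigma_1\to A$, which is almost surely nonzero, and the other scaled differences tend to zero.

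If $s\le L$, then $E_s$ holds with probability tending to one, and

$$\mathcal E/\sigma_1\to h_sA\big(f_s(A,A+\rho G)-1\big)$$

in probability. If $s>L$, then with probability tending to one no $E_t$ holds, and $\mathcal E/\sigma_1\to0$. By (15), the squares are uniformly integrable. Each age has probability $p(1+o(1))$. By (7), the total contribution of this case therefore tends to $q\sum_sh_s^2\psi_\rho(c_s)$, uniformly in $U$ and $n$.

*Two or more maneuvers.* By (15), this case contributes $O(p^2\sigma_1^2)=O(p)$.

The same three estimates hold for compound Poisson accelerations when we count jumps. Adding them gives

$$\limsup_{p\to0}R(\mathcal U_{\rm ind})\le\big(\sqrt{J_\rho+2\eta}+2\eta\big)^2.$$

Letting $\eta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

By (2), $R_{\rm PL}(q)$ lies between two universal multiples of $\sigma^2\lambda^{1/4}$ when $\lambda\le1$. We show that $J_\rho(q)$ is of order $\sigma^2(\lambda\rho^3)^{1/4}$.

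*Lower bound.* For $|b|\le1$, Cauchy–Schwarz and (7) give $\mathbb E[\Lambda f]\le e^{b^2/2}c\le2c$. Since $\mathbb E\Lambda=1$, Jensen's inequality gives $\mathbb E[\Lambda(1-f)^2]\ge(1-2c)_+^2$. Also, $\mathbb E[A^2\mathbf 1_{\{|A|\le\rho\}}]\ge\rho^3/7$. Hence $\psi_\rho(c)\ge\rho^3(1-2c)_+^2/7$. Using $2g$ as a competitor in (3) and applying Theorem 2, we obtain

$$J_\rho(q)\ge\tfrac14J_\infty(q\rho^3/7)\ge\tfrac\kappa4R_{\rm PL}(q\rho^3/7).$$

*Upper bound.* We have $\Phi_b(N)\le\tfrac12\mathbb E\sqrt{N\Lambda}=\tfrac12\sqrt N\,e^{-b^2/8}$. Maximizing over $N$ gives

$$\psi_\rho(c)\le\frac{\mathbb E[A^2e^{-A^2/(4\rho^2)}]}{16c^2}\le\frac{\rho^3}{5c^2}.$$

Let $g_s=2/M$ for $0\le s<M$ and $g_s=0$ otherwise. Then $c_t=(t+2)/M$ for $t<M$, and $c_t\ge1$ thereafter. Consequently

$$J_\rho(q)\le\frac{4\sigma^2}{M}+\frac{q\rho^3M^3}{5}.$$

Taking $M=\lceil(\lambda\rho^3)^{-1/4}\rceil$ gives $J_\rho(q)\le6\sigma^2(\lambda\rho^3)^{1/4}$. ∎

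## References

[1] T. Michaeli, D. Sigalov, and Y. C. Eldar, "Partially linear estimation with application to sparse signal recovery from measurement pairs," *IEEE Trans. Signal Process.*, vol. 60, no. 5, 2012; arXiv:1103.5639.

[2] H. A. P. Blom and Y. Bar-Shalom, "The interacting multiple model algorithm for systems with Markovian switching coefficients," *IEEE Trans. Autom. Control*, vol. 33, no. 8, 1988.

[3] T. Michaeli and Y. C. Eldar, "Hidden relationships: Bayesian estimation with partial knowledge," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[4] J. M. Morris, "The Kalman filter: A robust estimator for some classes of linear quadratic problems," *IEEE Trans. Inf. Theory*, vol. 22, no. 5, 1976.

[5] H. V. Poor and D. P. Looze, "Minimax state estimation for linear stochastic systems with noise uncertainty," *IEEE Trans. Autom. Control*, vol. 26, no. 4, 1981.

[6] O. V. Makhnin, "Filtering and parameter estimation for a jump stochastic process with discrete observations," *Electron. Commun. Probab.*, vol. 13, pp. 210–224, 2008.

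[7] E. Akyol, K. B. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[8] E. Akyol, K. Rose, and T. Başar, "On optimal jamming over an additive noise channel," arXiv:1303.3049, 2013.

[9] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

[10] V. M. Adamjan, D. Z. Arov, and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Math. USSR-Sb.*, vol. 15, no. 1, 1971.

[11] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, no. 3, 1990.

[12] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, 1963.
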